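# Generalized Target Shift with Continuous Labels and Random Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a label $Y$ generates a feature vector $X$, and that in the test domain the law of $Y$ has changed and $X$ has undergone a label-dependent location-scale transformation. Zhang, Schölkopf, Muandet and Wang (2013) proved that unlabeled test data determine the test distribution under a linear independence condition, for finitely many classes and one transformation per class. We extend this to continuous labels and to affine transformations that vary at random from point to point. (1) With a continuous label and unbounded transformations, identifiability fails for every source with densities. (2) With bounded transformations it holds for a generic source, simultaneously for all test domains, in every dimension and for every compact metric label space. (3) We give an explicit nonparametric class of sources for which it holds. In particular, Student $t$ sources are identifiable exactly when their degrees of freedom are distinct modulo 2. On this class, under a separation condition, a convex form of kernel mean matching estimates the test distribution at rate $1/\log n$. For sources analytic in the label, this rate is minimax optimal even when there is no conditional shift.

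## 1. Introduction

In unsupervised domain adaptation one has labeled data from $P^{tr}_{XY}$ and unlabeled data from $P^{te}_X$, and wants to predict well under $P^{te}_{XY}$. The first question is whether the observable distributions determine $P^{te}_{XY}$ at all.

Zhang et al. (2013) studied this question for *location-scale generalized target shift* (LS-GeTarS). There $P_Y$ changes freely, and the features with label $y$ are mapped to $W(y)X+b(y)$, with $W(y)$ diagonal. Their Theorem 3 proves identifiability under a linear independence condition. It requires finitely many labels and the same transformation for all points of a class, so that the test distribution has finitely many unknown parameters. This leaves out regression. It also leaves out effects such as illumination, which differ between images of one class.

Later identifiability results have enlarged the model while keeping a finite label set. Gong et al. (2016) apply the LS model to a projection of the features. Tachet des Combes et al. (2020) assume a representation with invariant class conditionals. Kirchmeyer et al. (2022) allow a nonlinear transport map under cluster and matching assumptions. Lang & Liu (2025) multiply all class conditionals by a common function, and Ng et al. (2026) use several sources and finitely many changing parameters per class. For continuous labels, the estimation theory of Kim et al. (2024) and Liu & Guo (2026) assumes that $P_{X|Y}$ does not change. Tasche (2026) treats general label spaces under a different model, factorizable joint shift.

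Without the two restrictions, $P^{te}_X$ is an infinite mixture. Bruni & Koch (1985) studied such mixtures mainly for Gaussian kernels whose parameters depend smoothly on an index. Nguyen & Nguyen (2026) study how identifiability of Gaussian location-scale mixtures depends on the support of the mixing measure. Le et al. (2026) show that differential identities satisfied by a kernel can make the mixing measure unidentifiable. Domain adaptation needs only the joint law of $(X,Y)$, and we show that this can be recovered even for classical kernels that satisfy such identities.

In this paper we remove both restrictions. Section 3 shows that some control of the size of the transformations is necessary. Section 4 proves identifiability for bounded transformations, with no smoothness or parametric form in the label. Section 5 gives an estimator and its minimax rate. To our knowledge, these are the first identifiability theorems and optimal rates for LS-GeTarS with continuous labels or random transformations.

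## 2. The Shift Model

**Random Transformations** The label space $\mathcal Y$ is a compact metric space. A *source* is a jointly measurable family of probability densities $f_y$ on $\mathbb R^d$, representing $P^{tr}_{X|Y=y}$. For $\theta=(y,W,b)$ with $W$ invertible, put
$$f_\theta(x)=|\det W|^{-1}f_y\big(W^{-1}(x-b)\big).$$

A *shift* is a probability law $G$ for $\theta$. A test point is generated by drawing $(Y,W,b)\sim G$, drawing $X_0\sim f_Y$, and setting $X=WX_0+b$. We write $P_G$ for the law of $(X,Y)$. The observable density is
$$p_G=\int f_\theta\,dG(\theta),$$
and we use the same notation for signed measures.

The shift is *LS* if $W$ is diagonal, and *deterministic* if $(W,b)$ is a measurable function of $Y$. It is *bounded* if, for some $L\ge1$, it is supported on
$$\Theta_L=\{(y,W,b):\ \|W\|,\ \|W^{-1}\|,\ |b|\le L\}.$$
Every deterministic shift that is continuous on $\mathcal Y$ is bounded. In particular, so is every shift with a finite label set and one transformation per class.

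**Identifiability** A source is *identifiable* under a class of shifts if $p_G=p_{G'}$ implies $P_G=P_{G'}$ for all $G,G'$ in the class. For a finite label set, Zhang et al. (2013) obtain this for deterministic LS shifts from the following condition, which we state in the form needed here.

$\mathbf{A_2^{ConS}}$**:** If $\sum_y\big[c_yf_{(y,W_y,b_y)}+c'_yf_{(y,W'_y,b'_y)}\big]=0$, then every bracket vanishes.

**Test Risk** We measure errors by
$$D(P,P')=\sup_\varphi\Big|\int\varphi\,d(P-P')\Big|,$$
where $\varphi(x,y)$ is measurable, bounded by 1, and 1-Lipschitz in $y$. No regularity in $x$ is required. For a loss bounded by 1 and 1-Lipschitz in the label, $D$ therefore controls the risks of all predictors at once. A predictor that is optimal under $\hat P$ has excess risk at most $2D(\hat P,P_G)$ in the test domain.

## 3. Unbounded Location-Scale Shift

One might hope to pass to regression by strengthening $A_2^{ConS}$. No condition on the source is enough.

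**Theorem 1** *Let $f$ be any source on $\mathcal Y=[0,1]$, and let $q,q'$ be any two atomless label laws. There are deterministic LS shifts $G,G'$ with label laws $q,q'$ such that $p_G=p_{G'}$. If $q$ and $q'$ have full support, the locations and scales can be chosen $C^\infty$ on $[0,1)$.*

All proofs are in the supplementary material. In the smooth case, the transformations are bounded outside any neighborhood of the single label $y=1$. Even so, the two label laws are arbitrary.

## 4. Bounded Generalized Target Shift

### 4.1. Identifiability for Generic Sources

Let $E$ be either $L^1(\mathbb R^d)$ or the Schwartz space. Let $\mathcal S$ be the set of sources for which $y\mapsto f_y\in E$ is continuous, with the topology of uniform convergence in $y$. This space is completely metrizable.

**Theorem 2** *For every $d\ge1$ and every compact metric space $\mathcal Y$, there is a dense $G_\delta$ subset of $\mathcal S$ whose members have the following property. If $G,G'$ are bounded shifts with $p_G=p_{G'}$, then $P_G=P_{G'}$. If both shifts are LS, or both are deterministic, then $G=G'$.*

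For these sources, $P_X^{te}$ determines the test label law and the whole law of the location and scale given the label. No test domain is exceptional, the bound $L$ need not be known, and the label may have higher dimension than the features. For finite $\mathcal Y$ and deterministic LS shifts, the conclusion includes that of Zhang et al. (2013, Theorem 3).

Boundedness cannot be dropped, by Theorem 1. Some sources must also be excluded. If $f_y$ and $f_{y'}$ have compact support, then $f_y*f_{y'}$ arises from either label by a bounded random translation. Identifiability under bounded random shifts thus depends on the tails of the source.

### 4.2. An Explicit Condition

Theorem 2 does not decide whether a given source is identifiable, and it gives no rate. We next give a condition that can be checked.

$\mathbf{A_1^{Tail}}$**:** There is a Borel function $\nu:\mathcal Y\to[\nu_0,\nu_1]\subset(0,\infty)$ such that $f_y(x)=F_y(1,x)$, where $F_y$ is positively homogeneous of degree $-d-\nu(y)$ on $\mathbb R^{d+1}\setminus\{0\}$. The functions $F_y$ extend holomorphically to a common complex neighborhood of the unit sphere, and are uniformly bounded there.

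Set $\kappa=2$ if every $F_y$ is even, and $\kappa=1$ otherwise.

A *Student source* has multivariate $t$ conditionals whose degrees of freedom $\nu(y)$, location $m(y)$ and scatter matrix $\Sigma(y)$ are continuous in $y$. It satisfies $A_1^{Tail}$ with $\kappa=2$, because
$$F_y(t,x)=c_y\big(t^2+(x-tm)^\top\Sigma^{-1}(x-tm)/\nu\big)^{-(d+\nu)/2}.$$
The assumption is preserved by averaging over bounded translations. It therefore also holds for $X=S+N$, where the signal $S$ has an *arbitrary* label-dependent law in a fixed ball and $N$ is conditionally independent Student noise. The scale of the noise may be as small as we like.

For rates we use a quantitative form of injectivity.

$\mathbf{A_2^{Tail}}$**:** There is a constant $A$ with $\operatorname{dist}(y,y')\le A\operatorname{dist}(\nu(y)-\nu(y'),\kappa\mathbb Z)$ for all $y,y'$.

**Theorem 3** *Suppose $A_1^{Tail}$ holds.*

*(a) Under bounded shifts, $p_G$ determines the joint law of $X$ and $\nu(Y)\bmod\kappa$. In particular, the source is identifiable under bounded shifts if $\nu$ is injective modulo $\kappa$.*

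*(b) The source is identifiable under bounded deterministic shifts if each set $\{y:\nu(y)\equiv r \pmod\kappa\}$ is finite and satisfies $A_2^{ConS}$ for the transformations allowed.*

*(c) Suppose $A_2^{Tail}$ also holds. If $G,G'$ are supported on $\Theta_L$ and $\|p_G-p_{G'}\|_\infty\le\varepsilon\le1/2$, then*
$$D(P_G,P_{G'})\le \frac{C}{\log(1/\varepsilon)}.$$
*For finite $\mathcal Y$ the bound improves to $C\varepsilon^c$. The constants $C,c>0$ depend only on the source and $L$.*

The idea is to continue the observed density analytically around infinity. One circuit multiplies the contribution of label $y$ by $e^{-2\pi i\nu(y)}$, whatever affine map was applied to it. Repeated circuits then give the Fourier coefficients of the joint law with respect to $\nu(Y)$.

The congruence condition is sharp. The same argument also covers a light-tailed family.

**Corollary 4** *(a) A Student source is identifiable under bounded shifts if and only if $\nu$ is injective modulo 2. It is identifiable under bounded deterministic shifts if and only if $\nu$ is injective.*

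*(b) Let $d=1$ and let $f_y$ be the standard gamma density with continuous shape parameter $a(y)>0$. This source is identifiable under bounded shifts if and only if $a$ is injective modulo 1.*

For example, two Student classes with 3 and 4 degrees of freedom are identifiable under all bounded shifts. Two classes with 3 and 5 degrees of freedom are not, although they satisfy $A_2^{ConS}$.

## 5. A Kernel Mean Matching Approach

Zhang et al. (2013) match kernel mean embeddings by alternating between the label weights and the transformations. We use their matching principle but optimize over the law $G$, as is classical for mixtures (Kiefer & Wolfowitz, 1956). This makes the problem convex.

Let $\mu[\cdot]$ be the mean embedding for the kernel $k(x,x')=e^{-|x-x'|}$. Let $\hat f$ be a source with $\sup_y\|\hat f_y-f_y\|_1\le\eta$, for instance an estimate from an independent labeled sample. Given $n$ independent test points, consider
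$$\underset{G\text{ on }\Theta_L}{\text{minimize}}\quad\Big\|\int\mu[\hat f_\theta]\,dG(\theta)-\frac1n\sum_{i=1}^nk(x_i^{te},\cdot)\Big\|.\tag{1}$$
On a finite grid of values of $\theta$, the squared objective gives a quadratic program. Let $\hat G$ come within $n^{-1/2}$ of the infimum in (1), and let $\hat P$ be the joint law generated by $\hat f$ and $\hat G$. Put $\delta=n^{-1/2}+\eta$ and
$$R=\sup_{G\text{ on }\Theta_L}\mathbb E\,D(\hat P,P_G).$$

**Theorem 5** *(a) If $f\in\mathcal S$ is identifiable under bounded shifts, then $R\to0$ as $\delta\to0$.*

*(b) Under $A_1^{Tail}$ and $A_2^{Tail}$, we have $R\le C/\log(1/\delta)$ for $\delta\le1/2$. For finite $\mathcal Y$, we have $R\le C\delta^c$.*

*(c) Let $\mathcal Y=[0,1]$, and suppose $y\mapsto f_y\in L^1$ extends holomorphically to a neighborhood of $[0,1]$. For large $n$, every estimator $\tilde P$ satisfies*
$$\sup_G\mathbb E\,D(\tilde P,P_G)\ge \frac c{\log n}.$$
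*This holds even if $f$ is known and the supremum is restricted to shifts with $W=I$ and $b=0$.*

The standard Student source with $\nu(y)=3+y$ satisfies the hypotheses of both (b) and (c). For all such sources the minimax rate is $1/\log n$. It is the same under pure target shift as under arbitrary bounded random affine shift. It is also unchanged if the source is known only to an accuracy $\eta=n^{-\gamma}$, for any $\gamma>0$.

## 6. Conclusion and Discussions

We have extended the identifiability of generalized target shift to regression and to random affine transformations. For continuous labels, unbounded shifts defeat every source, while bounded shifts are identifiable for a generic source. On an explicit class we obtained the optimal rate, and for two classical families an exact criterion.

Genericity in Theorem 2 is topological, and the theorem gives no useful sample size. The explicit condition requires the label to affect the tail exponent. Its logarithmic rate is slow, though unavoidable under the hypothesis of Theorem 5(c). We do not claim that the exponent for finite label sets is optimal, and we report no experiments. A checkable characterization of all sources that are identifiable under bounded deterministic shifts remains open.

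## Supplementary Material

We write $\lesssim$ for an inequality up to a constant that depends only on the source and $L$. Positive constants $c,C$ have the same dependence and may change from line to line.

### S1. Proof of Theorem 1

We first imitate a random translation by a rapidly varying function of the label, in the spirit of Dvoretzky et al. (1951).

**Lemma 6** *Let $q$ be atomless, let $I$ be an interval with $q(I)>0$, and let $g\ge0$ satisfy $\int g=q(I)$. For every $\epsilon>0$ there are smooth functions $w:I\to(0,1]$ and $b:I\to\mathbb R^d$, equal to $1$ and $0$ near the endpoints of $I$, such that*
$$\Big\|\int_If_{(y,\,w(y)I_d,\,b(y))}\,dq(y)-g\Big\|_1\le\epsilon.$$

*Proof.* The map $y\mapsto f_y$ can be approximated in $L^1(q;L^1)$ by density-valued functions that are constant on finitely many subintervals. Affine changes of variables preserve $L^1$ distances between densities, so this approximation is uniform over all choices of $w$ and $b$. We give each subinterval its proportional share of $g$. It is then enough to treat the case $f_y\equiv h$.

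Put $h_w=w^{-d}h(\cdot/w)$. As $w\to0$, $g*h_w\to g$ in $L^1$. Fix a small $w$. Since translation is continuous in $L^1$, the function $g*h_w$ is an $L^1$ limit of finite sums $\sum_jm_jh_w(\cdot-b_j)$ with $m_j>0$ and $\sum_jm_j=q(I)$. Split $I$ into intervals of $q$-masses $m_j$, and use $(w,b_j)$ on the $j$th interval.

Finally, modify these step functions near their jumps and near the endpoints of $I$, to make them smooth with the required end values. This changes the integral by at most twice the $q$-mass of the modified set. That mass can be made arbitrarily small because $q$ is atomless. ∎

Choose consecutive intervals $I_1,I_2,\dots$, starting at 0, with $q(I_k)=2^{-k}$. Choose $I'_k$ in the same way for $q'$. We define the two shifts one interval at a time.

Let $u_k,u_k'$ be the contributions of the first $k$ intervals to the two feature densities, with $u_0=u_0'=0$. Suppose that $\|u_k-u_k'\|_1\le2^{-k}$. The difference $\Delta=u_k-u_k'$ has integral zero, so its positive and negative parts have the same mass, which is at most $2^{-k-1}$.

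Choose $h\ge0$ so that $g=\Delta_-+h$ and $g'=\Delta_++h$ both have mass $2^{-k-1}$. Then $u_k+g=u_k'+g'$. Apply Lemma 6 to $g$ on $I_{k+1}$ and to $g'$ on $I'_{k+1}$, with $\epsilon=2^{-k-2}$. This gives $\|u_{k+1}-u'_{k+1}\|_1\le2^{-k-1}$.

The intervals exhaust the label mass, and we use the identity map on the remaining null sets. Letting $k\to\infty$ gives $p_G=p_{G'}$. If $q$ and $q'$ have full support, the intervals accumulate only at 1, so the shifts are smooth on $[0,1)$. ∎

### S2. Proof of Theorem 2

Fix an integer $L$. The signed measures on $\Theta_L$ of total variation at most 2 form a compact metrizable space $\mathcal M$ in the weak-* topology. For a continuous $g\ge0$ on $\mathcal Y$ and a polynomial $Q$ on $\mathbb R^d$, define
$$\pi_\sigma^{g,Q}(x)=\int g(y)\,Q(Wx+b)\,d\sigma(y,W,b).$$
This is a polynomial of degree at most $\deg Q$, and its coefficients are continuous in $\sigma$.

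Call $\sigma$ *visible* if some $\pi_\sigma^{g,Q}$ is nonzero. The visible measures form an open subset of $\mathcal M$, hence a countable union of compact sets. For a compact set $\mathcal K$ of visible measures, let
$$U_{\mathcal K}=\{f\in\mathcal S:\ p_\sigma\ne0\text{ for all }\sigma\in\mathcal K\}.$$

**Step 1: $U_{\mathcal K}$ is open.** Suppose $f^j\to f$ and $\int f^j_\theta\,d\sigma_j=0$ with $\sigma_j\in\mathcal K$. Along a subsequence, $\sigma_j\to\sigma\in\mathcal K$. For bounded continuous $\varphi$, the continuous functions $\theta\mapsto\int\varphi f^j_\theta$ converge uniformly to $\theta\mapsto\int\varphi f_\theta$. Hence $\int\varphi\,p_\sigma=0$ for all such $\varphi$, and $f\notin U_{\mathcal K}$.

**Step 2: $U_{\mathcal K}$ is dense.** By smooth truncation and renormalization, it is enough to approximate a source $f$ whose densities are all supported in one ball $B_0$.

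By compactness there are pairs $(g_j,Q_j)$, $j\le N$, such that each $\sigma\in\mathcal K$ has $\pi_\sigma^{g_j,Q_j}\ne0$ for some $j$. Let $V$ be the space of polynomials of degree at most $\max_j\deg Q_j$, and let $M=\dim V$. For a ball $B$, write $B^*$ for the union of its images under the affine maps allowed in $\Theta_L$.

We choose points $x_{jl}$, for $j\le N$ and $l\le M$, with two properties:

1. The sets $B_0^*$ and $B(x_{jl},1)^*$ are pairwise disjoint.
2. For each $j$, no nonzero element of $V$ vanishes at all of $x_{j1},\dots,x_{jM}$.

The points are chosen successively. Since $|Wx+b|\ge|x|/L-L$, the first property holds if each new point is far enough from the origin. For the second, take a nonzero element of $V$ that vanishes at the points already chosen for $j$, and place the next point where it does not vanish. Such points exist outside every ball. Each choice lowers the dimension of the vanishing subspace by one.

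Let $\psi$ be a smooth probability density supported in the unit ball, and put
$$f^\epsilon_y=\Big(1-\epsilon M\sum_jg_j(y)\Big)f_y+\epsilon\sum_{j,l}g_j(y)\,\psi(\cdot-x_{jl}).$$
For small $\epsilon>0$ this belongs to $\mathcal S$, and it tends to $f$ as $\epsilon\to0$.

Suppose $\int f^\epsilon_\theta\,d\sigma=0$ for some $\sigma\in\mathcal K$. Multiply by $Q_j$ and integrate over $B(x_{jl},1)^*$. By the first property only one bump contributes, so
$$\int\psi(z)\,\pi^{g_j,Q_j}_\sigma(x_{jl}+z)\,dz=0\qquad\text{for all }j,l.$$
By the second property, the polynomial $x\mapsto\int\psi(z)\pi^{g_j,Q_j}_\sigma(x+z)\,dz$ is zero. Averaging against $\psi$ preserves the top-degree part of a polynomial. Hence $\pi^{g_j,Q_j}_\sigma=0$ for every $j$, a contradiction. Thus $f^\epsilon\in U_{\mathcal K}$.

**Step 3: conclusion.** Intersect the sets $U_{\mathcal K}$ over all integers $L$ and, for each $L$, over countably many $\mathcal K$ that cover the visible measures. By Baire's theorem this is a dense $G_\delta$ set. Let $f$ belong to it, and let $p_G=p_{G'}$ for bounded $G,G'$. Then $\sigma=G-G'$ is not visible.

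By the Stone–Weierstrass theorem, for every $x$ the pair $(Y,Wx+b)$ has the same law under $G$ and $G'$. For bounded measurable $\varphi$,
$$\int\varphi\,dP_G=\int\Big[\int\varphi(Wx+b,y)f_y(x)\,dG\Big]dx.$$
The inner integral depends only on that law, so $P_G=P_{G'}$.

If both shifts are deterministic, taking $x=0$ and the coordinate vectors shows that $b(y)$ and $W(y)$ agree almost surely under the common label law.

If both shifts are LS, write $W=\operatorname{diag}(w)$ and take $Q(x)=x^{\alpha+\beta}$ for multi-indices $\alpha,\beta$. The coefficient of $x^\alpha$ in $\pi_\sigma^{g,Q}$ is a positive multiple of $\int g(y)w^\alpha b^\beta\,d\sigma$. All these integrals vanish, so $\sigma=0$. ∎

### S3. Proof of Theorem 3

Let $G,G'$ be supported on $\Theta_L$, and put $\sigma=G-G'$. We have $f_\theta(x)=F_\theta(1,x)$, where
$$F_\theta(t,x)=|\det W|^{-1}F_y\big(t,W^{-1}(x-tb)\big).$$
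The function $F_\theta$ has the same homogeneity as $F_y$, and is even if $F_y$ is.

By homogeneity, the $F_y$ are holomorphic and uniformly bounded on a common complex neighborhood of any compact subset of $\mathbb R^{d+1}\setminus\{0\}$. The linear maps in the display range over a compact subset of $GL_{d+1}(\mathbb R)$, so the same is true of the $F_\theta$. Fix $\rho\in(0,1]$ such that this holds within distance $\rho$ of the unit sphere. Homogeneity and Cauchy's estimates give
$$f_\theta(x)\lesssim(1+|x|)^{-d-\nu_0},\qquad|\nabla f_\theta(x)|\lesssim1.\tag{2}$$

We use the two-constants theorem (Ransford, 1995, Section 4.3). If $\Phi$ is holomorphic on a domain, $|\Phi|\le B$ throughout, and $|\Phi|\le B\tau$ on a part of the boundary, with $\tau\le1$, then $|\Phi(\zeta)|\le B\tau^{\omega(\zeta)}$. Here $\omega(\zeta)$ is the harmonic measure of that part.

**Lemma 7** *Suppose $\|p_\sigma\|_\infty\le\varepsilon\le1$. Let $K\ge1$, and let $g(\nu)=\sum_{|k|\le K}g_ke^{-2\pi ik\nu/\kappa}$ satisfy $\sup_{\mathbb R}|g|\le1$. Then*
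$$p^g(x):=\int g(\nu(y))f_\theta(x)\,d\sigma(\theta)\quad\text{satisfies}\quad\|p^g\|_\infty\lesssim\varepsilon^{c/K}.$$

*Proof.* Put $s=\log(2/\rho)$. For a unit vector $u\in\mathbb R^d$, define
$$\Phi_{g,u}(\zeta)=\int g(\nu(y))\,e^{-\nu(y)\zeta}\,F_\theta(e^{-\zeta},u)\,d\sigma(\theta).$$
This function is holomorphic on a neighborhood of the half-plane $\operatorname{Re}\zeta\ge s$. On that half-plane,
$$|\Phi_{g,u}(\zeta)|\lesssim e^{-\nu_0\operatorname{Re}\zeta}\le1,\tag{3}$$
with a constant independent of $K$, $g$ and $u$. For real $\zeta\ge s$, homogeneity gives
$$\Phi_{g,u}(\zeta)=e^{d\zeta}\,p^g(e^\zeta u).\tag{4}$$

**Step 1: from the real axis to a sector.** Take $g\equiv1$. For real $\zeta\ge s$, (3) and (4) give
$$|\Phi_{1,u}(\zeta)|\lesssim\min\big(e^{d\zeta}\varepsilon,\,e^{-\nu_0\zeta}\big)\le\varepsilon^{\gamma},\qquad\gamma=\frac{\nu_0}{d+\nu_0}.$$
Apply the two-constants theorem in the quadrants $\{\operatorname{Re}\zeta>s,\ \pm\operatorname{Im}\zeta>0\}$. The harmonic measure of the real ray is $1-\frac2\pi|\arg(\zeta-s)|$. Hence
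$$|\Phi_{1,u}(\zeta)|\lesssim\varepsilon^{\gamma/2}\qquad\text{when }|\operatorname{Im}\zeta|\le\operatorname{Re}\zeta-s.\tag{5}$$

**Step 2: circuits around infinity.** If $\kappa=1$, the periodicity of $e^{-\zeta}$ gives
$$\Phi_{g,u}(\zeta)=\sum_{|k|\le K}g_k\,\Phi_{1,u}(\zeta+2\pi ik).$$
If $\kappa=2$, the evenness of $F_\theta$ gives
$$\Phi_{g,u}(\zeta)=\sum_{|k|\le K}g_k\,\Phi_{1,(-1)^ku}(\zeta+\pi ik).$$
In both cases $|g_k|\le1$. By (5), $|\Phi_{g,u}(\zeta)|\lesssim K\varepsilon^{\gamma/2}$ for real $\zeta\ge s+2\pi K$.

**Step 3: back to a fixed radius.** Consider the half-plane $\operatorname{Re}\zeta>s$ slit along $[s+2\pi K,\infty)$. The map $\zeta\mapsto\arcsin\frac{\zeta-s}{2\pi K}$ takes it conformally onto the strip $0<\operatorname{Re}z<\pi/2$, with the slit corresponding to the right edge. For real $\zeta\in[s+1,s+2\pi K)$, the harmonic measure of the slit is therefore
$$\frac2\pi\arcsin\frac{\zeta-s}{2\pi K}\ge\frac1{\pi^2K}.$$
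Using (3), Step 2 and the two-constants theorem, we get for all real $\zeta\ge s+1$
$$|\Phi_{g,u}(\zeta)|\lesssim\min\big(1,K\varepsilon^{\gamma/2}\big)^{1/(\pi^2K)}\lesssim\varepsilon^{c/K}.$$
The last inequality holds because $K^{1/K}$ is bounded. By (4), $|p^g(zu)|\lesssim\varepsilon^{c/K}$ for $z\ge e^{s+1}$.

**Step 4: the remaining segment.** The function $z\mapsto p^g(zu)$ is holomorphic and uniformly bounded on a fixed open rectangle containing $[0,e^{s+2}]$. Remove the segment $[e^{s+1},e^{s+2}]$ from the rectangle. The harmonic measure of this segment is bounded below on $[0,e^{s+1})$, independently of $K$, $g$ and $u$. One more application of the two-constants theorem gives the bound for these $z$, with a smaller $c$. Since $u$ was arbitrary, the lemma follows. ∎

**Proof of (a).** If $p_\sigma=0$, let $\varepsilon\to0$ in Lemma 7. For every $k\in\mathbb Z$ and every bounded measurable $\varphi$, the expectation of $\varphi(X)e^{-2\pi ik\nu(Y)/\kappa}$ is then the same under $P_G$ and $P_{G'}$. A finite measure on the circle is determined by its Fourier coefficients, so the laws of $(X,\nu(Y)\bmod\kappa)$ agree. An injective Borel map between standard Borel spaces has a Borel inverse on its image, which gives the last assertion.

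**Proof of (b).** By (a), the variable $r=\nu(Y)\bmod\kappa$ has the same law under both shifts, and the conditional laws of $X$ given $r$ agree for almost every $r$. Write $q_r,q_r'$ for the conditional laws of $Y$. For almost every $r$,
$$\sum_{y:\,\nu(y)\equiv r}\big[q_r(y)f_{(y,W(y),b(y))}-q_r'(y)f_{(y,W'(y),b'(y))}\big]=0.$$
By $A_2^{ConS}$ each bracket vanishes. The conditional laws of $(X,Y)$ given $r$ therefore agree, and $P_G=P_{G'}$.

**Proof of (c).** Let $\varphi$ be admissible in the definition of $D$, and fix $x$. By $A_2^{Tail}$ and Lipschitz extension, $\varphi(x,y)=h(\nu(y))$ for a $\kappa$-periodic, $A$-Lipschitz function $h$ with $|h|\le1$.

Jackson's theorem (DeVore & Lorentz, 1993, Chapter 7) gives trigonometric polynomials of degree at most $K$ within uniform distance $C/K$ of $h$. Taking differences along $K=2^j$, we can write $h=\sum_{j\ge0}h_j$, where $h_j$ has degree at most $2^j$ and $\|h_j\|_\infty\lesssim2^{-j}$. Lemma 7 and (2) give
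$$\Big|\int\varphi(x,y)f_\theta(x)\,d\sigma\Big|\lesssim\sum_{j\ge0}2^{-j}\min\big(\varepsilon^{c2^{-j}},(1+|x|)^{-d-\nu_0}\big).$$

For $\tau\le1$ we have $\int\min(\tau,(1+|x|)^{-d-\nu_0})\,dx\lesssim\tau^\gamma$. Integrating over $x$ and writing $\Lambda=\log(1/\varepsilon)$, we obtain
$$D(P_G,P_{G'})\lesssim\sum_{j\ge0}2^{-j}e^{-c\Lambda2^{-j}}=\frac1\Lambda\sum_{j\ge0}t_je^{-ct_j},\qquad t_j=\Lambda2^{-j}.$$
The last sum is bounded independently of $\Lambda$, because the $t_j$ form a geometric sequence.

If $\mathcal Y$ is finite, Lagrange interpolation lets us take $h$ to be a trigonometric polynomial of degree at most $|\mathcal Y|$ with $\|h\|_\infty\lesssim1$. The same integration then gives $D\lesssim\varepsilon^c$. ∎

### S4. Proof of Corollary 4

**Sufficiency for Student sources.** For bounded shifts this is Theorem 3(a). For deterministic shifts, suppose $\nu$ is injective. Since $\nu$ is bounded, each congruence class of labels is finite. Holzmann et al. (2006) proved that finite mixtures of multivariate $t$ laws are identifiable when location, scatter and degrees of freedom all vary. Equivalently, distinct $t$ densities are linearly independent. Affine maps preserve the degrees of freedom, so $A_2^{ConS}$ holds on each class, and Theorem 3(b) applies.

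**Sufficiency for gamma sources.** Let $p_\sigma=0$, with $\sigma=G-G'$ supported on $\Theta_L$. The characteristic function of $f_\theta$ is $e^{ib\xi}(1-iW\xi)^{-a(y)}$. For real $\xi>L$ it equals $\xi^{-a(y)}H_\theta(\xi)$, where, with principal branches,
$$H_\theta(\xi)=e^{ib\xi}(-iW)^{-a(y)}\Big(1+\frac{i}{W\xi}\Big)^{-a(y)}.$$
The function $H_\theta$ is single-valued and holomorphic on $|\xi|>L$, and locally bounded there uniformly in $\theta$.

Hence $\int e^{-a(y)\zeta}H_\theta(e^\zeta)\,d\sigma$ is holomorphic on $\operatorname{Re}\zeta>\log L$. It vanishes for real $\zeta$, and so vanishes identically. Evaluating it at $\zeta+2\pi ik$ shows that the Fourier transform of $\int e^{-2\pi ika(y)}f_\theta\,d\sigma$ vanishes for $\xi>L$. This transform is real analytic on $\mathbb R$, so it vanishes everywhere. We conclude as in Theorem 3(a).

**Necessity.** If two labels have the same shape parameter, their conditionals are affine images of each other. Point masses at these labels then give two deterministic shifts with the same feature law.

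Now suppose $\nu(y')=\nu(y)+2k$ in the Student case, or $a(y')=a(y)+k$ in the gamma case, for an integer $k\ge1$. We use a differential identity of the kind studied by Le et al. (2026). For $s\in[1,2]$ put, respectively,
$$u^y_s(x)=(s+|x|^2)^{-(d+\nu(y))/2}\qquad\text{or}\qquad u_s^y(x)=x^{a(y)-1}e^{-sx}\mathbf 1_{x>0}.$$
Each $u_s^y$ is a positive multiple of some $f_{(y,W,b)}$, with parameters in a fixed $\Theta_L$. In both cases $u_s^{y'}=c_k(-\partial_s)^ku_s^y$ with $c_k>0$.

Take a nonzero $\chi\in C_c^\infty(1,2)$ with $\chi\ge0$. Integration by parts gives
$$\int\chi\,u_s^{y'}\,ds+c_k\int(\chi^{(k)})_-\,u_s^y\,ds=c_k\int(\chi^{(k)})_+\,u_s^y\,ds.$$
After division by their common mass, both sides are feature densities of bounded shifts. The label $y'$ has positive probability on the left and probability zero on the right. ∎

### S5. Proof of Theorem 5

Let $\Delta_n$ be the distance between the empirical test embedding and $\mu[p_G]$. Since $k(x,x)=1$, we have $\mathbb E\Delta_n\le n^{-1/2}$ and $\|\mu[h]\|\le\|h\|_1$ for integrable $h$. Comparing $\hat G$ with $G$ in (1) gives
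$$Z:=\|\mu[p_{\hat G}]-\mu[p_G]\|\le2\eta+2\Delta_n+n^{-1/2}.$$
Consequently,
$$\mathbb P(Z>\sqrt\delta)\le3\sqrt\delta,\qquad D(\hat P,P_{\hat G})\le\eta.\tag{6}$$

**Proof of (a).** The map $\theta\mapsto f_\theta$ is continuous from the compact set $\Theta_L$ to $L^1$. The functions $\theta\mapsto\int\varphi(x,y)f_\theta(x)\,dx$, for admissible $\varphi$, are therefore uniformly bounded and equicontinuous. It follows that weak convergence of shifts on $\Theta_L$ implies convergence in $D$, and hence convergence of the embeddings.

The shifts on $\Theta_L$ form a weakly compact set. The kernel has a strictly positive Fourier transform, so $\mu$ is injective. Identifiability and compactness now give
$$\sup\big\{D(P_G,P_{G'}):\ \|\mu[p_G]-\mu[p_{G'}]\|\le t\big\}\longrightarrow0\qquad(t\to0).$$
Together with (6) and $D\le2$, this proves the claim.

**Proof of (b).** The Fourier transform of the kernel is a multiple of $(1+|\omega|^2)^{-(d+1)/2}$, so its RKHS is the Sobolev space of order $(d+1)/2$. For a smooth compactly supported density $\psi$ and $0<h\le1$, the function $h^{-d}\psi((\cdot-x)/h)$ has RKHS norm at most $Ch^{-d-1/2}$.

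Testing against this function and using the gradient bound in (2), we get
$$\|p_{\hat G}-p_G\|_\infty\lesssim h+h^{-d-1/2}Z.$$
On the event $Z\le\sqrt\delta$, take $h=\delta^{1/(2d+3)}$. The right side is then at most $C\delta^{1/(2d+3)}$. For small $\delta$, Theorem 3(c) and (6) give both bounds. For the remaining $\delta\le1/2$ they follow from $D\le2$.

**Proof of (c).** We use moment matching with Chebyshev polynomials, a standard device for lower bounds (see, e.g., Kong & Valiant, 2017). Let $\lambda$ be the arcsine law on $[0,1]$, and let $T_N(y)=\cos(N\arccos(2y-1))$. For $N\ge1$, the measures $q_\pm=(1\pm T_N)\lambda$ are probability laws. Let $P_\pm$ and $p_\pm$ be the corresponding joint laws and feature densities, with $W=I$ and $b=0$.

The $L^1$-valued function $t\mapsto f_{(1+\cos t)/2}$ is periodic and holomorphic in a strip. Its Fourier coefficients therefore decay exponentially, and
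$$\|p_+-p_-\|_1=2\Big\|\int T_N(y)f_y\,d\lambda(y)\Big\|_1\lesssim e^{-cN}.$$
Take $N=\lceil C\log n\rceil$ with $C$ large. The laws of the two samples of size $n$ are then at total variation distance at most $1/2$.

Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$. On its support $|T_N'|\lesssim N$, so $\varphi(x,y)=c\,\chi(y)T_N(y)/N$ is admissible for a small constant $c$. Since $T_N^2=(1+T_{2N})/2$ and $\int\chi T_{2N}\,d\lambda\to0$, for large $N$ we have
$$D(P_+,P_-)\ge\frac{2c}N\int\chi\,T_N^2\,d\lambda\gtrsim\frac1N.$$
By Le Cam's two-point bound (Tsybakov, 2009, Chapter 2), every estimator has expected error at least $D(P_+,P_-)/8$ under one of the two laws. This is at least $c/\log n$. ∎
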